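\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Generalized Fano and non-Fano networks\\ by the pigeonhole principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das and Rai showed that, for every finite set of primes, the Fano network can be enlarged to a network which is vector linearly solvable over a finite field, in any given dimension, exactly when the characteristic lies in the set. They also enlarged the non-Fano network to one which is vector linearly solvable exactly when the characteristic lies outside the set. We give a short proof of both theorems, for the same networks. From an assumed solution we obtain a few assignments of messages by the pigeonhole principle, and combine them into one for which some terminal receives only zeros. The condition on the characteristic is read off from this assignment. No coding matrix is written down. Apart from the fact that zero messages produce zero symbols, the necessity proofs use linearity on just one edge of each network.
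\end{abstract}

\section{Introduction}
In linear network coding, messages are vectors over a finite field and each node sends linear functions of what it receives. Whether the demands of the terminals can be met in this way may depend on the characteristic of the field. The basic examples are due to Dougherty, Freiling and Zeger \cite{insuff,matroids}: the Fano network is vector linearly solvable exactly in characteristic $2$, and the non-Fano network exactly in odd characteristic.

Rai and Dey \cite{sum} obtained networks for every finite or co-finite set of characteristics by way of sum-networks. Das and Rai \cite{dr} then showed that such networks can be built by adding nodes and edges to the Fano and non-Fano networks. For each integer $q\geq 2$, their generalized Fano network is vector linearly solvable exactly when the characteristic divides $q$, and their generalized non-Fano network exactly when it does not.

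The work lies in showing that these conditions are necessary. In \cite{dr} the demands are expanded into thirteen families of matrix equations for the first network and seven for the second. The matrices are shown to be invertible and are then eliminated in turn. The same authors later extended this computation to fractional codes and derived linear rank inequalities from the two networks \cite{dr2}.

The generalized non-Fano network has been analysed in other ways as well. It appears as $\mathcal{N}_1(q)$ in the earlier work of Connelly and Zeger \cite{cz}. They determine the coefficients of its linear solutions and, building on \cite{unach}, handle non-linear solutions by showing that each comes from an abelian group. Pe\~na and Sarria \cite{ps} study the underlying configuration of subspaces by means of projections. Pe\~na-Macias and Saenz Lesmes \cite{psl} apply the inverse function method of \cite{regions} to this network and to the related Char-$m$ networks, a family which does not include the Fano network. These papers also prove capacity bounds, which we do not address.

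In this paper we prove the two theorems of \cite{dr} without finding out what a solution looks like. We need no equations between coefficients, no normal form for the code and no rank inequality. We only construct one assignment of messages which a terminal cannot distinguish from the zero assignment. The single tool, for both networks, is that a surjection between finite sets of the same size is a bijection.

The networks, the theorems and the scalar codes below are those of \cite{dr}. Reasoning with functional dependence, and the arrow notation for it, are standard; see \cite{regions}. So is the idea of making a terminal confuse two assignments. In particular, our assignment for the non-Fano family is the one which the approach of \cite{unach,cz} yields once the abelian group has been constructed. Our contribution is to reach such assignments directly by counting, above all in the generalized Fano network.

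Section~\ref{s1} fixes the notation and states the counting lemma. Sections~\ref{s2} and~\ref{s3} treat the generalized Fano and non-Fano networks, and Section~\ref{s4} concludes.

\section{Preliminaries}\label{s1}
A network is a finite directed acyclic graph in which each source generates a message and each terminal demands one or more messages. Fix a finite field $\F$ and a dimension $k\geq 1$, and put $A=\F^k$. In a $k$-dimensional vector linear code, the messages and edge symbols lie in $A$, and the symbol on an edge is a linear function of what its tail receives or generates. The code is a \emph{solution} if every terminal can compute its demands linearly from the symbols it receives. A scalar solution ($k=1$), applied to each coordinate, gives a solution in every dimension.

We describe a network by a table of named edges and terminals. Each named edge has its own tail and head. A tail or terminal \emph{reads} a message, or a named edge, if an edge runs to it from the source of that message, or from the head of that named edge. There are no other edges.

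An \emph{input} is an assignment of values in $A$ to all the messages. Once a code is fixed, each message and each edge symbol is a linear function of the input. We denote this function by the name of the message or edge. For tuples $f,g$ of such functions, we write $f\to g$ on a set $X$ of inputs, and say that $f$ \emph{determines} $g$, if any two inputs in $X$ with the same value of $f$ have the same value of $g$. When $X$ is not mentioned, it is the set of all inputs.

What a tail reads determines the symbol on its edge. In a solution, what a terminal reads determines its demands. Comparing with the zero input, we see that a tail which reads only zeros sends zero, and that if a terminal reads only zeros then the messages it demands are zero.

The following is a familiar form of the pigeonhole principle.

\begin{lemma}\label{pigeon}
Let $f$ and $g$ be maps from $X$ to $A^r$. Suppose that $f\to g$ on $X$ and that $g$ takes every value in $A^r$. Then $f$ takes every value in $A^r$, and $g\to f$ on $X$.
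\end{lemma}
\begin{IEEEproof}
We have $g=\varphi\circ f$ for a map $\varphi$ from $f(X)\subseteq A^r$ onto $A^r$. As $A^r$ is finite, $f(X)=A^r$ and $\varphi$ is a bijection.
\end{IEEEproof}

\section{Generalized Fano Network}\label{s2}
For $q\geq 2$, the generalized Fano network $\mathcal{F}_q$ has messages $a,b_1,\ldots,b_{q-1},c$ and is given by Table~\ref{fano}. It is the network of \cite[Fig.~2]{dr}, where the edges $w,y,x,z,s$ are called $(u_1,u_3)$, $(u_2,u_4)$, $(u_5,u_7)$, $(u_6,u_8)$, $(u_9,u_{10})$.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.25}
\caption{The network $\mathcal{F}_q$, where $1\leq i\leq q-1$}
\label{fano}
\centering
\begin{tabular}{cl|clc}
\hline
Edge & Tail reads & Terminal & Reads & Demands\\
\hline
$w$ & $a,b_1,\ldots,b_{q-1}$ & $t_1$ & $a,x$ & $c$\\
$y$ & $b_1,\ldots,b_{q-1},c$ & $t_{1+i}$ & $s,\ b_j\ (j\neq i)$ & $b_i$\\
$x$ & $w,y$ & $t_{q+1}$ & $z,e_1,\ldots,e_{q-1}$ & $a$\\
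$z$ & $w,c$ & $t_{q+1+i}$ & $b_i,e_i$ & $c$\\
$s$ & $x,z$ & & &\\
$e_i$ & $y,\ b_j\ (j\neq i)$ & & &\\
\hline
\end{tabular}
\end{table}

The sources of $a,b_1,c$, the edges $w,y,x,z,s,e_1$ and the terminals $t_1,t_2,t_{q+1}$, with the connections among them, form the Fano network in the version used in \cite{dr}. (In the drawing of \cite{regions}, the relay edges $s$ and $e_1$ are absorbed into $t_2$ and $t_{q+1}$.) Thus $\mathcal{F}_q$ is obtained from it by adding nodes and edges.

\begin{lemma}\label{lemfano}
For every finite field $\F$ and every $k\geq 1$, the network $\mathcal{F}_q$ has a $k$-dimensional vector linear solution over $\F$ if and only if the characteristic of $\F$ divides $q$.
\end{lemma}
\begin{IEEEproof}
Take a solution and a non-zero $v\in A$. We construct an input with $a=qv$ at which $t_{q+1}$ reads only zeros. This forces $qv=0$, so the characteristic divides $q$.

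For $1\leq i\leq q-1$, let $X_i$ be the set of inputs with $b_j=0$ for all $j\neq i$. On $X_i$ we have
\[
(a,w,y)\to(a,x,z)\to(a,b_i,c).
\]
Indeed, by Table~\ref{fano}, the first triple gives $x,c,z$ in turn, and the second gives $c,s,b_i$ in turn. The last triple takes every value on $X_i$, so by Lemma~\ref{pigeon} the other two do also. Choose
\begin{align*}
\omega_0\in X_1 &\text{ with } (a,x,z)=(v,0,0),\\
\omega_i\in X_i &\text{ with } (a,w,y)=(v,0,0)\quad(1\leq i\leq q-1).
\end{align*}
At all $q$ of these inputs, $t_1$ reads $(a,x)=(v,0)$, so they share one value $\gamma$ of $c$. At $\omega_0$ we have $s=0$, so $t_2$ gives $b_1(\omega_0)=0$.

Let $\omega$ be the input $\omega_0+\cdots+\omega_{q-1}$ with the message $c$ reset to $\gamma$. Then $a(\omega)=qv$. Since $w$ is linear and does not depend on $c$, we have $w(\omega)=w(\omega_0)$. Hence
\begin{align*}
&\omega \text{ agrees with } \omega_0 \text{ in } (w,c),\\
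&\omega \text{ agrees with } \omega_i \text{ in } (b_i,c)\quad(1\leq i\leq q-1).
\end{align*}
As $(w,c)\to z$, we get $z(\omega)=z(\omega_0)=0$. The terminal $t_{q+1+i}$ gives $(b_i,e_i)\to(b_i,c)$, and Lemma~\ref{pigeon} reverses this arrow. So $e_i(\omega)=e_i(\omega_i)$, which is zero because the tail of $e_i$ reads only zeros at $\omega_i$. Thus $\omega$ is the required input.

Conversely, suppose that $q=0$ in $\F$. Put $b=\sum_i b_i$ and use the scalar code
\begin{align*}
w&=a+b, & y&=b+c,\\
x&=w-y=a-c, & z&=w-c=a+b-c,\\
s&=z-x=b, & e_i&=y-\textstyle\sum_{j\neq i}b_j=b_i+c.
\end{align*}
The four kinds of terminal compute $a-x=c$, \ $s-\sum_{j\neq i}b_j=b_i$, \ $z-\sum_i e_i=a-qc=a$, and $e_i-b_i=c$.
\end{IEEEproof}

For $q=2$ the relation $(b_1,c)\to e_1$ holds without the terminal $t_4$, because the tail of $e_1$ reads only $y$. So the proof also covers the Fano network itself.

\begin{theorem}[Das and Rai]\label{thmfano}
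For every finite set $P$ of primes, nodes and edges can be added to the Fano network so that, for every finite field $\F$ and every $k\geq 1$, the resulting network has a $k$-dimensional vector linear solution over $\F$ if and only if the characteristic of $\F$ is in $P$.
\end{theorem}
\begin{IEEEproof}
If $P$ is non-empty, apply Lemma~\ref{lemfano} with $q=\prod_{p\in P}p$. If $P$ is empty, add a terminal which reads only $c$ and demands $a$.
\end{IEEEproof}

\section{Generalized non-Fano Network}\label{s3}
For $q\geq 2$, the generalized non-Fano network $\mathcal{G}_q$ has messages $b_0,b_1,\ldots,b_q$ and is given by Table~\ref{nonfano}. The demand $D$ of the last terminal may be any fixed non-empty set of messages. The choice $D=\{b_0\}$ gives the network of \cite[Fig.~4]{dr}, where $b_0,w,e_0$ are called $a,e_a,e_b$.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.25}
\caption{The network $\mathcal{G}_q$, where $0\leq i\leq q$}
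\label{nonfano}
\centering
\begin{tabular}{cl|clc}
\hline
Edge & Tail reads & Terminal & Reads & Demands\\
\hline
$w$ & $b_0,\ldots,b_q$ & $t_{1+i}$ & $w,e_i$ & $b_i$\\
$e_i$ & $b_j\ (j\neq i)$ & $t_{q+2}$ & $e_0,\ldots,e_q$ & $D$\\
\hline
\end{tabular}
\end{table}

The non-Fano network is $\mathcal{G}_2$. It occurs in the literature with the last terminal demanding either one message or all three, and our definition includes both versions. In either case, $\mathcal{G}_q$ with the same $D$ is obtained from it by adding nodes and edges.

\begin{lemma}\label{lemnonfano}
For every finite field $\F$ and every $k\geq 1$, the network $\mathcal{G}_q$ has a $k$-dimensional vector linear solution over $\F$ if and only if the characteristic of $\F$ does not divide $q$.
\end{lemma}
\begin{IEEEproof}
Take a solution and a non-zero $v\in A$, and suppose that $qv=0$. We construct an input, with every message non-zero, at which $t_{q+2}$ reads only zeros. This is a contradiction.

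For $0\leq i\leq q$, let $X_i$ be the set of inputs with $b_j=0$ for all $j\neq i$. On $X_i$ we have $e_i=0$, so $t_{1+i}$ gives $w\to b_i$. By Lemma~\ref{pigeon}, $w$ takes every value on $X_i$. Choose $\omega_i\in X_i$ with $w(\omega_i)=v$, and let $\omega=\omega_0+\cdots+\omega_q$. No $\omega_i$ is zero, so every message of $\omega$ is non-zero. Since $w(\omega)=(q+1)v=v$,
\[
\omega \text{ agrees with } \omega_i \text{ in } (w,b_i)\quad(0\leq i\leq q).
\]
The pair $(w,b_i)$ takes every value, because adding inputs from some $X_j$ with $j\neq i$ changes $w$ arbitrarily and leaves $b_i$ fixed. The terminal $t_{1+i}$ gives $(w,e_i)\to(w,b_i)$, and Lemma~\ref{pigeon} reverses this arrow. So $e_i(\omega)=e_i(\omega_i)=0$ for all $i$, as required.

Conversely, suppose that $q\neq 0$ in $\F$. Use the scalar code $w=\sum_j b_j$, \ $e_i=\sum_{j\neq i}b_j$. The terminal $t_{1+i}$ computes $w-e_i=b_i$. The terminal $t_{q+2}$ computes $q^{-1}\sum_i e_i=w$, and then every $b_i$ in the same way.
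\end{IEEEproof}

The necessary condition for the Char-$m$ networks \cite{cz,psl} follows from the same argument. There $m=q-1$, and the last terminal demands $b_0$ but does not read $e_0$. In any characteristic, the input $(1-q)\omega_0+\omega_1+\cdots+\omega_q$ has $w=v$, so $e_1,\ldots,e_q$ vanish at it. Hence $(1-q)\omega_0=0$, and the characteristic divides $m$.

\begin{theorem}[Das and Rai]\label{thmnonfano}
For every finite set $P$ of primes, nodes and edges can be added to the non-Fano network so that, for every finite field $\F$ and every $k\geq 1$, the resulting network has a $k$-dimensional vector linear solution over $\F$ if and only if the characteristic of $\F$ is not in $P$.
\end{theorem}
\begin{IEEEproof}
If $P$ is non-empty, apply Lemma~\ref{lemnonfano} with $q=\prod_{p\in P}p$. If $P$ is empty, join every source of $\mathcal{G}_2$ to the last terminal; the code above serves the other terminals over every field.
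\end{IEEEproof}

\section{Conclusion}\label{s4}
Both theorems of Das and Rai follow from the pigeonhole principle and one sum of inputs. The proof also shows where linearity matters: additivity was used only for the edge $w$. For the other named edges we needed only that they carry zero at the zero input, which any code satisfies after its edge symbols are relabelled. The necessity arguments therefore apply unchanged to any solution over a finite abelian group $A$ in which $w$ is an additive function of the input, however the other nodes encode and decode. Such a solution of $\mathcal{F}_q$ forces $qv=0$ for every $v\in A$, and such a solution of $\mathcal{G}_q$ forces $qv\neq 0$ for every non-zero $v\in A$.

\end{document}
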